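# The Complexity of Differential Linear Complementarity Systems with a Z-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the work needed to follow the least element trajectory of a differential linear complementarity system with a Z-matrix. We assume constant inputs, a unit time interval, a bounded Lipschitz constant and initial velocity, and feasibility near the trajectory. However many switches occur, the trapezoidal scheme has order 2 and a randomized method has order 5/2. We then establish barriers, using systems with four states and a strictly diagonally dominant M-matrix. In the worst case, reaching accuracy $\epsilon$ by a sequence of linear modes requires $\epsilon^{-1/2+o(1)}$ modes, even with $O(\log^2(1/\epsilon))$ constraints. An algorithm of order above 5/2, with cost polynomial in the size of the data, would beat Monte Carlo sampling for Boolean formulas. One of order above 3 would refute the strong exponential time hypothesis. Finally, computing a prescribed number of digits of the final state is PSPACE-complete, even when the whole system is given by one symmetric, well-conditioned M-matrix.

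**Key Words:** linear complementarity system; Z-matrix; least element solution; time-stepping; order barrier; PSPACE-completeness

**Mathematics Subject Classification (2020):** 90C33; 65L20; 65Y20; 68Q17

## 1 Introduction

We are concerned with the differential linear complementarity system

$$\begin{aligned}&\dot x(t)=Qx(t)+Cy(t)+f,\qquad x(0)=x_0,\\&0\le y(t)\perp Ay(t)+Bx(t)+g\ge0,\qquad t\in[0,1],\end{aligned}\tag{1.1}$$

where $x(t)\in\mathbb R^m$, $y(t)\in\mathbb R^n$, the vectors $f,g$ are constant, and $A$ is a Z-matrix (its off-diagonal entries are nonpositive). The constraint is a Z-matrix linear complementarity problem (ZLCP)

$$y\ge0,\qquad Ay+q\ge0,\qquad y^T(Ay+q)=0.\tag{1.2}$$

If the inequalities in (1.2) are feasible, their solution set has a least element, which solves (1.2) [7]. We always take $y(t)$ to be this least element solution.

System (1.1) is usually integrated by Euler-type time-stepping (e.g., see [13]). Chen and Xiang [6] solved the equations of one time step by a generalized Newton method. Sun and Yang [24] characterized the least element solution and, under a step-size restriction, obtained global convergence and finite termination. Their bound is $n+1$ iterations when the generalized Jacobians are M-matrices, as in the discretized parabolic Signorini problem. These results concern a single step. The first-order error bound of Euler's scheme calls for $O(1/\epsilon)$ steps to reach accuracy $\epsilon$.

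Higher orders can be obtained by locating the switches of the active set [19, 23]. For P-matrix systems the switches do not accumulate [21], but their number enters the cost of such methods. Griewank et al. [12] obtain second order for the classical trapezoidal rule when there are finitely many kinks, and for a generalized rule that resolves the kinks inside each step. For continuous-time Markov games, Fearnley et al. [9] reach orders up to four. For black-box integration of convex functions, the optimal deterministic and randomized orders are 2 and 5/2 [18]. Black-box lower bounds, however, do not apply to an algorithm that can read the matrices in (1.1).

For Lipschitz equations whose right-hand side is an arbitrary polynomial-time program, Ko [17] proved that the solution is computable in polynomial space, and Kawamura [16] proved that it can be PSPACE-hard. Recent hardness results for reachability in robust and neural dynamics appear in [4, 5]. System (1.1) looks far more rigid. Its least element solution is convex in $q$, so along a straight line its support changes at no more than $2n$ points. In the Signorini case, all interactions are also cooperative and symmetric. One might therefore hope for a cost polynomial in $m$, $n$ and $\log(1/\epsilon)$.

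In this paper, we show how much this structure helps and where its help ends. We work with *admissible* systems, which are normalized and feasible near the trajectory; see Assumption 1.1. An algorithm has *uniform order* $p$ if, for every rational admissible system of binary length $\sigma$, it computes $x(1)$ within $\epsilon$ in time

$$(\sigma+\log(1/\epsilon))^{O(1)}\,\epsilon^{-1/p}.$$

A randomized algorithm must succeed with probability at least $2/3$.

We first obtain uniform order 2 deterministically and uniform order 5/2 with randomization; see Theorems 2.1 and 2.2.

We next prove three lower bounds.

- The number of linear modes needed for accuracy $\epsilon$ is always $O(\epsilon^{-1/2})$, and it can be $\epsilon^{-1/2+o(1)}$ with $m=4$ and $n=O(\log^2(1/\epsilon))$. This is unconditional; see Proposition 2.1 and Theorem 4.1.
- Uniform order above 5/2 would give a polynomial improvement on Monte Carlo estimation for Boolean formulas. Uniform order above 3 is impossible under the strong exponential time hypothesis (SETH); see Theorem 4.2.
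- Computing $x(1)$ within $2^{-\ell}$, with $\ell$ in unary, is PSPACE-complete. This holds even when $f=g=0$ and
$$\begin{bmatrix}-Q&-C\\B&A\end{bmatrix}=I-S,\qquad S=S^T\ge0,\qquad\|S\|_\infty\le\tfrac14;\tag{1.3}$$
see Theorem 4.3.

The systems (1.3) are parabolic Signorini problems on weighted graphs. All their generalized Jacobians are M-matrices, so they belong to the most favorable class in [24].

The lower bounds rest on an exact identity, Lemma 3.1: an order-preserving map built from a small M-matrix ZLCP folds an arc of a parabola onto itself. Iterating this map lets the system enumerate and process exponentially many Boolean words without ever subtracting one variable from another.

Subsection 1.1 collects notation and two lemmas. Section 2 presents the algorithms, Section 3 the folding construction, and Section 4 the lower bounds. Section 5 states what remains open.

### 1.1 Notation and preliminary lemmas

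We use the maximum norm and its induced matrix norm. Inequalities and maxima of vectors are componentwise, $a^+=\max(a,0)$, and M-matrices are nonsingular. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Let $\mathcal A$ consist of the empty set and all index sets $\alpha$ for which $A_{\alpha\alpha}$ is an M-matrix. We call its members *modes*. Let $P_\alpha\in\mathbb R^{n\times n}$ have the block $-A_{\alpha\alpha}^{-1}$ in position $\alpha\times\alpha$ and zeros elsewhere. Put

$$Y(q)=\max_{\alpha\in\mathcal A}P_\alpha q,\qquad F(x)=Qx+CY(Bx+g)+f,$$

$$L=\max_{\alpha\in\mathcal A}\|P_\alpha\|,\qquad\kappa=\|Q\|+L\|C\|\|B\|.$$

Thus $F$ is globally $\kappa$-Lipschitz. The first lemma is a form of [24, Theorem 2.1].

**Lemma 1.1.** *If (1.2) is feasible, its least element solution is $Y(q)$. The support $\alpha$ of this solution belongs to $\mathcal A$, and $Y(q)=P_\alpha q$.*

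*Proof.* Let $y$ be the least element solution. For $\beta\in\mathcal A$, the sign pattern of $A$ gives $A_{\beta\beta}y_\beta+q_\beta\ge0$. Hence $y\ge P_\beta q$.

Let $\alpha$ be the support of $y$, and suppose that $A_{\alpha\alpha}w\ge0$. Extend $w$ by zeros and put $\bar w=\min(w,0)$. If $w_i<0$, then $(A\bar w)_i\ge(Aw)_i\ge0$. For all other $i$, the sign pattern gives $(A\bar w)_i\ge0$. So $y+\delta\bar w$ is feasible for small $\delta>0$, which forces $w\ge0$. A Z-matrix with this property is an M-matrix [3]. Thus $\alpha\in\mathcal A$, and complementarity gives $y=P_\alpha q$. □

Let $x(t)$ denote the solution of $\dot x=F(x)$, $x(0)=x_0$. We call (1.1) *admissible* if the following holds.

**Assumption 1.1.** *One has $\kappa\le2$ and $\|F(x_0)\|\le2$. Moreover, (1.2) with $q=B\xi+g$ is feasible for every $\xi$ within distance 1 of $\{x(t):0\le t\le1\}$.*

Feasibility is automatic when $A$ is an M-matrix. Under Assumption 1.1, $x(t)$ is the least element trajectory of (1.1). Evaluating $F$ near it means solving one ZLCP, which takes polynomial time by linear programming.

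Call a curve $u:[0,1]\to\mathbb R^m$ *$K$-regular* if $\dot u$ is bounded by $K$ and $K$-Lipschitz. Gronwall's inequality gives $\|\dot x\|\le2e^2<15$, so $x$ is 30-regular.

**Lemma 1.2.** *Let $u$ be $K$-regular, $\eta(t)=Y(Bu(t)+g)$ and $c=KL\|B\|$. Then each $\eta_i$ is $c$-Lipschitz, $\eta_i(t)+ct^2/2$ is convex, and $\dot\eta_i$ has total variation at most $4c$. Each component of $\frac{d}{dt}F(u(t))$ has total variation at most $4\kappa K$.*

*Proof.* The derivative of each component of $P_\alpha(Bu+g)$ is bounded by $c$ and $c$-Lipschitz. The first two properties therefore hold for these components and pass to their maximum. The function $\dot\eta_i+ct$ is nondecreasing with values in $[-c,2c]$, which gives the third. The last follows from $K\|Q\|+4c\|C\|\le4\kappa K$. □

## 2 Time-stepping methods of uniform orders 2 and 5/2

In this section, we give error bounds that do not involve the number of switches. The system is admissible, $h=1/J$ with $J\ge2$ a power of two, and $t_l=lh$.

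### 2.1 The trapezoidal scheme and mode schedules

Consider the inexact trapezoidal scheme

$$x^0=x_0,\qquad x^{l+1}=x^l+\tfrac h2\big(F(x^l)+F(x^{l+1})\big)+r^l,\qquad\|r^l\|\le h^3.\tag{2.1}$$

Each step is a discrete-time complementarity system of the kind treated in [6, 24], with step-size $h/2$.

**Theorem 2.1.** *For an admissible system, (2.1) satisfies $\max_l\|x^l-x(t_l)\|\le62e^4h^2$. It yields a deterministic algorithm of uniform order 2 that solves $O(\epsilon^{-1/2})$ ZLCPs.*

*Proof.* On one step, the trapezoidal quadrature error of a scalar function is at most $h^2/8$ times the variation of its derivative on the open step. By Lemma 1.2 with $K=30$, the absolute errors for any one component of $F(x(t))$ sum to at most $30h^2$. Hence $E_l=\|x^l-x(t_l)\|$ satisfies

$$E_l\le31h^2+hE_l+2h\sum_{j<l}E_j.$$

Since $h\le1/2$, the discrete Gronwall inequality gives the error bound.

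To perform a step, apply the map $\xi\mapsto x^l+\frac h2(F(x^l)+F(\xi))$ three times, starting from $x^l$. Round the result to multiples of $h^4$. The map is an $h$-contraction, and $\|F(x^l)\|=O(1)$ by the error bound for the preceding steps. So the residual is $O(h^4)$, and all evaluation points lie within $O(h)$ of the trajectory. For $h$ below an absolute constant, (2.1) holds and every ZLCP is feasible. □

A *mode schedule* divides $[0,1]$ into finitely many intervals and assigns a mode $\alpha$ to each. Its trajectory is the continuous solution of

$$\dot{\tilde x}=Q\tilde x+CP_\alpha(B\tilde x+g)+f,\qquad\tilde x(0)=x_0.$$

This models an event-driven method that integrates linear equations exactly and may skip or misplace events.

**Proposition 2.1.** *Every admissible system has a mode schedule with $O(\epsilon^{-1/2})$ intervals such that $\max_t\|\tilde x(t)-x(t)\|\le\epsilon$, for any $0<\epsilon<1$.*

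*Proof.* On each step, use the support $\alpha$ of $y$ at the midpoint. By Lemma 1.1, the defect $\varrho=y-P_\alpha(Bx+g)$ is nonnegative and vanishes at the midpoint. There the left derivative of $\varrho_i$ is nonpositive and its right derivative is nonnegative. So $|\dot\varrho_i|$ is bounded on the step by the variation of $\dot\varrho_i$ on that step.

With $c=30L\|B\|$, Lemma 1.2 shows that these variations sum to at most $5c$. Thus $\int_0^1\varrho_i\le5ch^2$ and $\|\int_0^tC\varrho\|\le300h^2$. The vector field of each mode is 2-Lipschitz, so Gronwall's inequality gives $\|\tilde x-x\|=O(h^2)$. □

### 2.2 A randomized method

The next method combines adaptive subdivision, as used for convex quadrature in [18], with a random correction of the kind used for initial value problems in [14].

**Algorithm 2.1.**

0. Input $h=1/J$.

1. Compute $x^0,\dots,x^J$ as in Theorem 2.1. Let $w$ be the piecewise linear function with $w(t_l)=F(x^l)$. Put $\bar u(t)=x_0+\int_0^tw$ and
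$$\zeta(t)=\sum_{j,i}|C_{ji}|\,Y_i(B\bar u(t)+g)+32(m+1)t^2.$$

2. Starting from $[0,1]$, repeatedly bisect every interval $[t',t'']$ for which
$$\zeta(t')+\zeta(t'')-2\zeta\big(\tfrac{t'+t''}2\big)>h^2.$$
Let $v$ be the piecewise linear interpolant of $F\circ\bar u$ on the resulting mesh. Put $u(t)=x_0+\int_0^tv$.

3. Draw $\theta_l$ independently and uniformly from $[t_l,t_{l+1}]$. Set $d^0=0$ and
$$d^{l+1}=d^l+h\big[F(u(\theta_l)+d^l)-v(\theta_l)\big],\qquad l=0,\dots,J-1.$$

4. Output $u(1)+d^J$.

End.

**Theorem 2.2.** *For an admissible system and $h$ below an absolute constant, Algorithm 2.1 solves $O(\sqrt m/h)$ ZLCPs. With probability at least $2/3$, its error is $O(h^{5/2}\sqrt{\log(2m)})$. It yields a randomized algorithm of uniform order $5/2$.*

*Proof.* For small $h$, Theorem 2.1 shows that $\bar u$ is 32-regular and $\|w-\dot x\|=O(h)$. Also $\bar u(t_l)-x^l=-\sum_{j<l}r^j=O(h^2)$. Hence $\|\bar u-x\|=O(h^2)$ on $[0,1]$.

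Each function $\zeta\pm F_j\circ\bar u$ contains the terms $Y_i(B\bar u+g)$ with nonnegative weights of sum at most $(m+1)\|C\|$. It is convex by Lemma 1.2, because

$$16\big[(m+1)L\|C\|\|B\|+\|Q\|\big]\le32(m+1).$$

So $\zeta$ is convex, and its interpolation error bounds the absolute interpolation error of every $F_j\circ\bar u$. The interpolation error of a convex function on an interval is at most twice its value at the midpoint. Therefore $\|v-F\circ\bar u\|\le h^2$.

The function $\zeta$ is $O(m)$-Lipschitz. On a bisected interval of length $b$, its slope increases by more than $2h^2/b$. There are thus at most $\min\{1/b,O(mb/h^2)\}$ such intervals. Summing over dyadic $b$ gives $O(\sqrt m/h)$ bisections.

Let $d=x-u$. Then $\dot d=F(u+d)-v$, and $\|\dot d\|\le2\|x-\bar u\|+h^2=O(h^2)$. The vectors

$$\xi^l=\int_{t_l}^{t_{l+1}}\dot d(t)\,dt-h\,\dot d(\theta_l)$$

are independent, have mean zero, and have norm $O(h^3)$. Put $\Xi=\max_l\|\sum_{j<l}\xi^j\|$ and $E_l=\|d(t_l)-d^l\|$. Then

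$$E_l\le\Xi+2h\sum_{j<l}\|d(\theta_j)-d^j\|\le\Xi+O(h^3)+2h\sum_{j<l}E_j,$$

so $\max_lE_l=O(\Xi+h^3)$. Since $\Xi=O(h^2)$ always holds, all evaluation points are feasible. Hoeffding's maximal inequality and a union bound over the $m$ components give $\Xi=O(h^{5/2}\sqrt{\log(2m)})$ with probability at least $2/3$.

For the bit complexity, round the nodal values of $w$ and $v$, the vectors $d^l$ and the times $\theta_l$ to $O(\log(m/h))$ binary places. The argument applies to the rounded $w$ and $v$, with $2h^2$ as the bound on $\|v-F\circ\bar u\|$. The other roundings add $O(h^4)$ per step. □

## 3 On Boolean computation by least element solutions

In this section, we construct cooperative systems that evaluate a Boolean circuit on all its inputs within unit time.

### 3.1 Positive networks and the folding of a parabola

A *positive network* is a finite list of functions $z_1,z_2,\dots$ on $[0,1]$, called nodes. A *signal* is an expression $b+\sum_jw_jz_j$ with rational $b$ and rational $w_j\ge0$. Each node is defined from a signal $Z_i$ in the earlier nodes, in one of two ways:

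- a *gate* is $z_i=Z_i^+$;
- an *integrator* satisfies $\dot z_i=Z_i$, with rational $z_i(0)\in[-1,1]$.

The gate equation is equivalent to $0\le z_i\perp z_i-Z_i\ge0$. So a positive network is a system (1.1) in which $A$ is a unit triangular M-matrix.

To control the Lipschitz constant, we assign *gains*. An integrator has gain 1. If the nodes $z_j$ have gains $\gamma_j$, the signal $b+\sum w_jz_j$ has gain $\sum w_j\gamma_j$. A gate whose signal has gain $\gamma$ has gain $\max(1,2\gamma)$.

All our networks start with the three integrators

$$x_1=-t,\qquad x_2=-t^2/2,\qquad x_3=-(1-t)^2/2,\tag{3.1}$$

which satisfy $\dot x_1=-1$, $\dot x_2=x_1$ and $\dot x_3=x_1+1$. Define the parabola

$$\Gamma(u)=\big(-u^2,\,-(1-u)^2\big),\qquad u\in\mathbb R.$$

Then $\Gamma(t)=(2x_2,2x_3)$ is a pair of signals of gain 2.

Fix $R=2^r$ with $r\ge1$, and let $T(u)=\operatorname{dist}(Ru,2\mathbb Z)$. This map sends each interval $[d/R,(d+1)/R]$, $d=0,\dots,R-1$, affinely onto $[0,1]$. Sawtooth maps and their relation to the square function are familiar from networks with signed weights [25, 27]. The next lemma realizes $T$ with nonnegative weights.

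**Lemma 3.1.** *There is an order-preserving map $\Phi:\mathbb R^2\to\mathbb R^2$ such that*

$$\Phi(\Gamma(u))=\Gamma(T(u)),\qquad0\le u\le1.$$

*If $a,b$ are signals of gain at most $\gamma$, where $\gamma\ge1$, then at most $2R$ new gates make both components of $\Phi(a,b)$ signals of gain at most $4R^2\gamma$.*

*Proof.* Let $\mathcal C=\{c_1<\dots<c_e\}\subset[0,1]$ be a rational set, and let $\xi_i=(c_i+c_{i+1})/2$. Define

$$H_{\mathcal C}(a,b)=c_0+(1-c_e)a+c_1b+\sum_{i<e}(c_{i+1}-c_i)\Big[(a+\xi_i^2)^++\big(b+(1-\xi_i)^2\big)^+\Big],$$

where $c_0$ is chosen so that $H_{\mathcal C}(\Gamma(0))=-c_1^2$.

Suppose that $c_j$ is the unique point of $\mathcal C$ nearest to $u\in(0,1)$. At $(a,b)=\Gamma(u)$, the first positive part is nonzero exactly for $i\ge j$, and the second exactly for $i<j$. The local coefficients of $a$ and $b$ are therefore $1-c_j$ and $c_j$. Hence

$$\frac d{du}H_{\mathcal C}(\Gamma(u))=-2u(1-c_j)+2(1-u)c_j=-2(u-c_j).$$

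It follows by continuity that $H_{\mathcal C}(\Gamma(u))=-\operatorname{dist}(u,\mathcal C)^2$ on $[0,1]$. The signal $H_{\mathcal C}(a,b)$ has gain at most $4\gamma$.

Let $\mathcal C_0$ and $\mathcal C_1$ consist of the points $i/R\in[0,1]$ with $i$ even and odd, respectively. Then $T(u)=R\operatorname{dist}(u,\mathcal C_0)$ and $1-T(u)=R\operatorname{dist}(u,\mathcal C_1)$. So $\Phi=R^2(H_{\mathcal C_0},H_{\mathcal C_1})$ has the required properties. □

**Remark 3.1.** *For $R=2$, the map is*

$$\Phi(a,b)=\big((4a+1)^++(4b+1)^+-1,\ 2a+2b+1\big).$$

*Its iterates produce exponentially many switches along a parabola, although a line produces at most $2n$. A similar contrast between one and two parameters is known for monotone minimum cut problems [1].*

### 3.2 Pulse trains and circuits

Fix $s\ge1$ and put $N=R^s$. For $\nu=0,\dots,N-1$, *cell* $\nu$ is the interval $(\nu/N,(\nu+1)/N)$. On this cell, put

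$$\tau=Nt-\nu,\qquad\omega=(2\tau-1)^2,\qquad\pi_\lambda=(1-\lambda\omega)^+\quad(\lambda\ge1).$$

The pulse $\pi_\lambda$ vanishes at the ends of each cell, and

$$\int_{\nu/N}^{(\nu+1)/N}\pi_\lambda\,dt=\frac{2}{3N\sqrt\lambda}.\tag{3.2}$$

We regard a sequence $\chi:\{0,\dots,N-1\}\to\{0,1\}$ as a function constant on cells. It is *represented at level $\lambda$* if both $\chi\pi_\lambda$ and $(1-\chi)\pi_\lambda$ are signals. Carrying a bit together with its complement is the usual device for monotone circuits [11].

Let $u_0=t$ and $u_j=T(u_{j-1})$, so that $u_j=\operatorname{dist}(R^jt,2\mathbb Z)$. By Lemma 3.1, we obtain signals

$$(a_j,b_j)=\Gamma(u_j)\quad\text{of gain at most }2(4R^2)^j,\qquad j=0,\dots,s.$$

We have $u_s=\tau$ on even cells and $u_s=1-\tau$ on odd cells. Therefore

$$-\omega=1+2a_s+2b_s,\qquad\pi_1=2(1+a_s+b_s).\tag{3.3}$$

The digits $d_j=\lfloor Ru_{j-1}\rfloor$, $j=1,\dots,s$, are constant on cells. Their binary expansions form the *code* of the cell, a word of $rs$ bits. Since every branch of $T$ is onto, each word is the code of exactly one cell. This cell is found in polynomial time by applying the corresponding inverse branches to $1/2$.

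**Lemma 3.2.** *With $O(s^2R^2)$ gates, all bits of the code can be represented at level 1 by signals of gain at most $16R\,4^sN^2$.*

*Proof.* Fix $j$ and $d$. Let $T_d$ be the affine function that agrees with $T$ on $[d/R,(d+1)/R]$. The components of $\Gamma(T_d(u))$ are $-R^2(u-c)^2$, where $c$ runs through the two endpoints of this interval. For $(a,b)=\Gamma(u)$,

$$-(u-c)^2=(1-c)a+cb+c(1-c).$$

So $\Gamma(T_d(u_{j-1}))$ is a pair of signals. Apply $\Phi$ to this pair $s-j$ times, and call the result $(a',b')$. Its gains are at most $2\cdot4^sN^2$.

On a cell with $d_j=d$, we have $(a',b')=(a_s,b_s)$.

On any other cell, $T_d(u_{j-1})\notin[0,1]$. Notice that $\Gamma(v)\le\Gamma(0)$ for $v\le0$, and $\Gamma(v)\le\Gamma(1)$ for $v\ge1$. The map $\Phi$ preserves order and sends $\{\Gamma(0),\Gamma(1)\}$ into itself. Hence $(a',b')\le(0,-1)$ or $(a',b')\le(-1,0)$, and so $1+a'+b'\le0$.

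By (3.3), the gate $(2(1+a'+b'))^+$ equals $\pi_1$ on the cells with $d_j=d$ and zero elsewhere. Its gain is at most $16\cdot4^sN^2$. Summing over the values $d$ with a prescribed binary digit gives the required signals. There are $sR$ pairs $(j,d)$, and each uses $O(sR)$ gates. □

**Lemma 3.3.** *The following statements hold.*

*(i) A sequence represented at level $\lambda$ can be represented at any rational level $\lambda'\ge\lambda$ with two more gates.*

*(ii) Let $\chi_1,\chi_2$ be represented at levels $\lambda_1,\lambda_2$ with gains at most $\gamma$, where $\gamma\ge1$. With four more gates, any Boolean function of $\chi_1,\chi_2$ is represented at level $\lambda_1+\lambda_2$ with gains at most $16\gamma$.*

*Proof.* For $\chi,\chi_1,\chi_2\in\{0,1\}$, one checks directly that

$$\big(\chi\pi_\lambda-(\lambda'-\lambda)\omega\big)^+=\chi\pi_{\lambda'},\qquad\big(\chi_1\pi_{\lambda_1}+\chi_2\pi_{\lambda_2}-1\big)^+=\chi_1\chi_2\pi_{\lambda_1+\lambda_2}.\tag{3.4}$$

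Since $-\omega$ is a signal by (3.3), the first identity proves (i). For (ii), apply the second identity to the four combinations of $\chi_1,\chi_2$ and their complements. Each resulting gate has gain at most $4\gamma$. Add the gates corresponding to output 1, and separately those corresponding to output 0. □

## 4 Lower bounds for system (1.1)

In this section, we apply the construction first to the order of convergence and then to high-precision computation.

### 4.1 The number of modes and order barriers

Let $\mathcal Z_4$ be the class of admissible systems with $m=4$, $Q\ge0$, $C\ge0$, $B\le0$, and $A=I-W$ for some $W\ge0$ with $\|W\|\le1/2$.

**Lemma 4.1.** *Consider a positive network with $n$ gates whose only integrators are (3.1). Let $z$ be a gate with $z\le1$ and gain at most $\Lambda$. One can construct in polynomial time a system in $\mathcal Z_4$ with $n$ constraints, whose first three states are (3.1) and for which $x_4(t)=\Lambda^{-1}\int_0^tz$.*

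*Proof.* For each gate $z_i$ of gain $\gamma_i$, use the variable $y_i=z_i/\gamma_i$. By the definition of gain, the gate equations become $y=(Wy-Bx-g)^+$, where $W\ge0$, $B\le0$, and both matrices have norm at most $1/2$. This is the constraint of (1.1) with $A=I-W$, and $L\le2$.

Add the equation $\dot x_4=z/\Lambda$ with $x_4(0)=0$. Then $\|Q\|=1$, $\|C\|\le1$ and $\|F(x_0)\|\le1$. Hence $\kappa\le2$, and the system is admissible. □

For an integer $k\ge2$, take $r=\lceil\log_2k\rceil$ and $s=\lceil k/r\rceil$ in Section 3. Then

$$R<2k,\qquad2^k\le N<2k\,2^k,\qquad4^s=2^{O(k/\log k)}.\tag{4.1}$$

The following theorem shows that the exponent in Proposition 2.1 is sharp even for very small systems.

**Theorem 4.1.** *For a sequence of tolerances $\epsilon\to0$, there are systems in $\mathcal Z_4$ with $n=O(\log^2(1/\epsilon))$ such that every mode schedule with $\|\tilde x(1)-x(1)\|\le\epsilon$ uses at least $\epsilon^{-1/2+o(1)}$ distinct modes.*

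*Proof.* Apply Lemma 4.1 to the gate $(2(1+a_s+b_s))^+=\pi_1$, with $\Lambda=16\cdot4^sN^2$. Then $n\le2Rs+1=O(k^2)$, and $x_4(1)=2/(3\Lambda)$ by (3.2).

The first three states do not depend on the schedule. In mode $\alpha$, the derivative of $\tilde x_4$ is therefore a polynomial $p_\alpha(t)$ of degree at most two. Since $C\ge0$ and $P_\alpha q\le Y(q)$, we have $p_\alpha\le\pi_1/\Lambda$ on all of $[0,1]$. In particular, $p_\alpha\le0$ at every point $\nu/N$. If $p_\alpha$ took positive values in two cells, it would have three distinct zeros, which is impossible.

Each distinct mode thus contributes at most $2/(3N\Lambda)$ to $\tilde x_4(1)$. A schedule with at most $N/2$ distinct modes has error at least $1/(3\Lambda)$. Take $\epsilon=1/(4\Lambda)$. By (4.1), $N/2=\epsilon^{-1/2+o(1)}$ as $k\to\infty$. □

We now turn to arbitrary algorithms. Circuits have one output and fan-in two, and $\mu(\varphi)$ is the fraction of inputs accepted by $\varphi$. A formula of size $2^{o(k)}$ can be converted efficiently into a circuit of depth $o(k)$ [22].

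We use SETH [15] in its randomized form: for each $c>0$, there is a clause width for which satisfiability of conjunctive normal forms in $k$ variables has no bounded-error algorithm with running time $O(2^{(1-c)k})$.

Counting by integration goes back to Friedman [10]. Here the integrand is generated by a ZLCP, and its amplitude $4^{-k}2^{-o(k)}$ determines the exponents.

**Theorem 4.2.** *Suppose that an algorithm has uniform order $p\ge1$ on $\mathcal Z_4$. Let $\varphi$ be a circuit of depth $D$ with $k\ge2$ inputs, and let $2^{-k-2}\le\delta<1$. Then $\mu(\varphi)$ can be computed within $\delta$ in time*

$$2^{O(D+k/\log k)}\,(4^k/\delta)^{1/p},\tag{4.2}$$

*where the constant depends on the algorithm. The computation is deterministic if the algorithm is, and has bounded error otherwise.*

*Consequently, for formulas of size $2^{o(k)}$, each of the following holds with some $c>0$ depending only on $p$.*

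*(i) If $p>3$, the satisfying assignments can be counted exactly in time $O(2^{(1-c)k})$, and SETH is false.*

*(ii) If $p>5/2$, then $\mu(\varphi)$ can be computed within $\delta=2^{-k/2}$ in time $O(\delta^{-2+c})$.*

*(iii) If $p>2$ and the algorithm is deterministic, then $\mu(\varphi)$ can be computed within $1/10$ deterministically in time $O(2^{(1-c)k})$.*

*Proof.* We may assume that $\varphi$ has at most $2^D$ gates. Apply it to the first $k$ bits of the code, and let $\chi$ be the resulting sequence. It equals 1 on exactly $\mu(\varphi)N$ cells.

By Lemmas 3.2 and 3.3(ii), $\chi$ is represented at a level at most $2^D$, with gains at most $16^{D+1}R\,4^sN^2$. Raise the level to $4^D$ by (3.4). Since $-\omega$ has gain at most $8\cdot4^sN^2$, the resulting gate $\chi\pi_{4^D}$ has gain at most

$$\Lambda=16^{D+2}R\,4^sN^2.$$

Lemma 4.1 and (3.2) give a system in $\mathcal Z_4$ with

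$$x_4(1)=\vartheta\,\mu(\varphi),\qquad\vartheta=\frac{2}{3\cdot2^D\Lambda}\ge4^{-k}\,2^{-O(D+k/\log k)}.$$

This system is constructed in time $k^{O(1)}2^{O(D)}$. Run the algorithm with tolerance $\vartheta\delta$ and divide by $\vartheta$. This proves (4.2).

For $\delta=2^{-k-2}$, $2^{-k/2}$ and $1/10$, the bound (4.2) becomes $2^{3k/p+o(k)}$, $2^{5k/(2p)+o(k)}$ and $2^{2k/p+o(k)}$, respectively. In the first case, rounding recovers the integer $2^k\mu(\varphi)$. Statements (i)–(iii) follow. □

**Remark 4.1.** *The three conclusions have different strengths. Statement (i) rests on a standard hypothesis. In (ii), both Monte Carlo sampling and enumeration take $\delta^{-2}$ evaluations, and we know no classical algorithm with a smaller exponent. If there is none, the order in Theorem 2.2 is optimal. Statement (iii) is a barrier to proof rather than evidence of impossibility. By [2, 26], such a deterministic algorithm for polynomial-size formulas implies that $\mathrm E^{\mathrm{NP}}$ does not have polynomial-size formulas, which to our knowledge is open.*

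### 4.2 PSPACE-completeness for symmetric M-matrices

We now use further integrators as memory. Evaluating quantifiers by exponentially many pulses, and repeating a computation in order to cancel it, are ideas of Kawamura [16]; see also [8] for an encoding of assignments by time. A positive network cannot subtract a stored bit. We add its complement instead, and remove the resulting known drift with the node $x_1=-t$.

**Proposition 4.1.** *Given a quantified Boolean formula with truth value $\Psi\in\{0,1\}$, one can construct in polynomial time a positive network whose last node is an integrator with value $\Psi$ at $t=1$.*

*Proof.* Write the formula as $\mathsf Q_k\xi_k\cdots\mathsf Q_1\xi_1\,\varphi_0(\xi_1,\dots,\xi_k)$. Let $\varphi_i(\xi_{i+1},\dots,\xi_k)$ be the result of applying the $i$ innermost quantifiers.

Take $R=2$ and $s=2k$, so that $N=4^k$. Let $\xi_j(\nu)$ be the parity of the $j$th base-4 digit of $\nu$, counted from the least significant. Put $\nu_i=(4^i-1)/3$, and let $\rho_i$ be the indicator of $\nu\equiv\nu_i\pmod{4^i}$. We shall represent the sequences

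$$\chi_i(\nu)=\rho_i(\nu)\,\varphi_i\big(\xi_{i+1}(\nu),\dots,\xi_k(\nu)\big),\qquad i=0,\dots,k.$$

The binary digits of $\nu$ are computed from its code by a polynomial-size circuit. By Lemmas 3.2 and 3.3, we can represent these digits, every $\rho_i$, and $\chi_0$.

Suppose that $\chi_{i-1}$ is represented. Divide the cells into consecutive blocks of length $4^i$, numbered $\beta=0,1,\dots$. In block $\beta$, consider the cells

$$\nu^{(d)}=\beta4^i+d\,4^{i-1}+\nu_{i-1},\qquad d=0,1,2.$$

The middle one, $\nu^{(1)}=\beta4^i+\nu_i$, is odd and is the only cell of the block with $\rho_i=1$. The values $\xi_{i+1},\dots,\xi_k$ are constant on the block. Hence so is $\psi=\varphi_{i-1}(0,\xi_{i+1},\dots,\xi_k)$, and

$$\chi_{i-1}(\nu^{(0)})=\chi_{i-1}(\nu^{(2)})=\psi,\qquad\chi_{i-1}(\nu^{(1)})=\varphi_{i-1}(1,\xi_{i+1},\dots,\xi_k).\tag{4.3}$$

We first store $\psi$. Let $w$ equal $\chi_{i-1}$ on the cells $\nu^{(0)}$, equal $1-\chi_{i-1}$ on the cells $\nu^{(2)}$, and vanish elsewhere. Define $\bar w$ in the same way from $1-\chi_{i-1}$. By Lemma 3.3, we can represent $w$, $\bar w$ and $\rho_i$ at a common level $\lambda$ that is a power of 4. Add the integrator

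$$\dot X=\tfrac32N\sqrt\lambda\;w\pi_\lambda,\qquad X(0)=0.\tag{4.4}$$

By (3.2) and (4.3), $X$ increases by exactly 1 over each block. Thus $X\le\beta+1$ on block $\beta$, and $X=\beta+\psi$ throughout cell $\nu^{(1)}$.

We next read $\psi$. With $c=\frac12+\frac184^{-i}$, define the signal

$$E=4c\,a_s+4(1-c)b_s+4c-1.$$

It equals $4^{-i}\tau-\omega$ on odd cells and $4^{-i}(1-\tau)-\omega$ on even cells. Put

$$Z=X+4^{-i}(\nu_i+Nx_1)+E.$$

On block $\beta$ we have $4^{-i}Nx_1\le-\beta$. So $Z\le1+\frac13+\frac14<2$ everywhere. On cell $\nu^{(1)}$ we have $Nx_1=-(\beta4^i+\nu_i+\tau)$, and hence $Z=\psi-\omega$. It follows that

$$(Z+2\rho_i\pi_\lambda-2)^+=\rho_i\psi\,\pi_{2\lambda+1}.$$

The same construction with $\bar w$ gives $\rho_i(1-\psi)\pi_{2\lambda+1}$. Adding $(1-\rho_i)\pi_{2\lambda+1}$, which is available by Lemma 3.3(i), gives $(1-\rho_i\psi)\pi_{2\lambda+1}$. So $\rho_i\psi$ is represented.

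By (4.3), $\chi_i$ is $\rho_i$ times the conjunction or disjunction of $\rho_i\psi$ and $\chi_{i-1}$, according to $\mathsf Q_i$. Lemma 3.3 completes the induction.

Finally, $\sum_\nu\chi_k(\nu)=\Psi$. An integrator of the form (4.4) for $\chi_k$ therefore ends at $\Psi$. There are polynomially many operations, and each needs to multiply the largest level by at most 4. All coefficients thus have polynomial binary length. □

**Theorem 4.3.** *Consider the problem of computing $x(1)$ within $2^{-\ell}$, given a rational admissible system and $\ell$ in unary. This problem is solvable in polynomial space. Every language in PSPACE reduces in polynomial time to one instance of it in which $f=g=0$ and (1.3) holds.*

*Proof.* For the upper bound, argue as in [17]: run the algorithm of Theorem 2.1, keeping only a step counter and the current rounded iterate.

Deciding quantified Boolean formulas is PSPACE-complete [20]. Take the network of Proposition 4.1. Prepend two integrators with constant values $1$ and $-1$, and replace each constant term by a nonnegative multiple of one of them. The nodes $z=(z_1,\dots,z_M)$ now satisfy

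$$\dot z_i=(Wz)_i\ \text{ for integrators},\qquad z_i=(Wz)_i^+\ \text{ for gates},\tag{4.5}$$

where $W\ge0$ is strictly lower triangular and $z_M(1)=\Psi$.

Choose an integer $K\ge\max\{1,\|W\|,\|W^T\|,\|(I-W)^{-1}\|\}$ of polynomial binary length. Put

$$\delta=\frac1{8K^2},\qquad\Delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^M),\qquad S=\Delta W\Delta^{-1}+(\Delta W\Delta^{-1})^T.$$

Then $S$ is symmetric and nonnegative, and $\|S\|\le2\delta K\le1/4$.

Define $Q,C,B,A$ by (1.3), partitioning the indices into integrators and gates. Let $f=g=0$, and give integrator $i$ the initial value $\delta^iz_i(0)$. We have $\|Q\|\le5/4$, $\|B\|,\|C\|\le1/4$, $L\le4/3$ and $\|x_0\|\le1$. Since $F(0)=0$, this system is admissible. Its solution $\tilde z$ satisfies $\dot{\tilde z}_i=-\tilde z_i+(S\tilde z)_i$ for integrators and $\tilde z_i=(S\tilde z)_i^+$ for gates.

By positive homogeneity, $\hat z=e^t\Delta^{-1}\tilde z$ satisfies (4.5) with the original initial values of the integrators and with $W$ replaced by $W+U$, where

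$$U=\Delta^{-2}W^T\Delta^2\ge0,\qquad\|U\|\le\delta^2K.$$

Let $v_i=\max_t|\hat z_i(t)|$ and $d_i=\max_t|\hat z_i(t)-z_i(t)|$. Integration over a subinterval of $[0,1]$ and taking positive parts are nonexpansive in the supremum norm. Therefore

$$v\le\mathbf 1+Wv+Uv,\qquad d\le Wd+Uv.$$

Since $(I-W)^{-1}\ge0$, the first inequality gives $\|v\|\le K+\delta^2K^2\|v\|$, and so $\|v\|\le2K$. The second then gives $\|d\|\le2\delta^2K^3\le1/32$. Thus

$$\big|e\,\delta^{-M}\tilde z_M(1)-\Psi\big|\le\tfrac1{32}.$$

The number $\tilde z_M(1)$ is a component of $x(1)$. An approximation of it within $\delta^M/8$ exceeds $\delta^M/6$ if and only if $\Psi=1$. This accuracy requires only polynomially many binary digits. □

## 5 Concluding remarks

In this paper we studied the total cost of integrating admissible Z-matrix complementarity systems with constant inputs. Convexity of the least element solution gives uniform order 2, and randomization raises it to 5/2. The folding identity shows that the same class can require $\epsilon^{-1/2+o(1)}$ modes in polylogarithmic dimension and can count the solutions of Boolean formulas. It also shows that, unless $\mathrm P=\mathrm{PSPACE}$, no deterministic algorithm has cost polynomial in the data and the number of digits, even for symmetric M-matrices.

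Two questions remain. Under SETH alone, we have located the best randomized uniform order only in the interval $[5/2,3]$; the value $5/2$ depends on the optimality of Monte Carlo estimation described in Remark 4.1. Moreover, Theorems 4.1 and 4.2 use triangular M-matrices, and our symmetrization does not preserve their exponents. The best uniform order for the symmetric class (1.3) is open.

## References

[1] M. Allman, V. Lo and S.T. McCormick, Complexity of source-sink monotone 2-parameter min cut. Oper. Res. Lett., 50 (2022), 84-90.

[2] E. Ben-Sasson and E. Viola, Short PCPs with projection queries. Proc. ICALP 2014, 163-173.

[3] A. Berman and R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences. Academic Press, New York, 1979.

[4] M. Blanc, PSPACE-completeness of the reachability relation of robust dynamical systems. arXiv:2610.26206, 2026.

[5] O. Bournez, J. Cohen and A. Wurm, Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

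[6] X. Chen and S. Xiang, Newton iterations in implicit time-stepping scheme for differential linear complementarity systems. Math. Program., 138 (2013), 579-606.

[7] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem. Academic Press, Boston, 1992.

[8] J. Fearnley, R. Ibsen-Jensen and R. Savani, One-clock priced timed games are PSPACE-hard. Proc. LICS 2020; arXiv:2001.04458.

[9] J. Fearnley, M.N. Rabe, S. Schewe and L. Zhang, Efficient approximation of optimal control for continuous-time Markov games. Inform. and Comput., 247 (2016), 106-129.

[10] H. Friedman, The computational complexity of maximization and integration. Adv. Math., 53 (1984), 80-98.

[11] L.M. Goldschlager, The monotone and planar circuit value problems are log space complete for P. SIGACT News, 9 (1977), 25-29.

[12] A. Griewank, R. Hasenfelder, M. Radons and T. Streubel, Integrating Lipschitzian dynamical systems using piecewise algorithmic differentiation. arXiv:1701.00745, 2017.

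[13] L. Han, A. Tiwari, M.K. Camlibel and J.-S. Pang, Convergence of time-stepping schemes for passive and extended linear complementarity systems. SIAM J. Numer. Anal., 47 (2009), 3768-3796.

[14] S. Heinrich and B. Milla, The randomized complexity of initial value problems. J. Complexity, 24 (2008), 77-88.

[15] R. Impagliazzo and R. Paturi, On the complexity of k-SAT. J. Comput. System Sci., 62 (2001), 367-375.

[16] A. Kawamura, Lipschitz continuous ordinary differential equations are polynomial-space complete. Comput. Complexity, 19 (2010), 305-332.

[17] K.-I. Ko, On the computational complexity of ordinary differential equations. Inform. and Control, 58 (1983), 157-194.

[18] E. Novak and K. Petras, Optimal stochastic quadrature formulas for convex functions. BIT, 34 (1994), 288-294.

[19] A. Nurkanović, M. Sperl, S. Albrecht and M. Diehl, Finite elements with switch detection for direct optimal control of nonsmooth systems. arXiv:2205.05337, 2022.

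[20] C.H. Papadimitriou, Computational Complexity. Addison-Wesley, Reading, 1994.

[21] J. Shen and J.-S. Pang, Linear complementarity systems: Zeno states. SIAM J. Control Optim., 44 (2005), 1040-1066.

[22] P.M. Spira, On time-hardware complexity tradeoffs for Boolean functions. Proc. 4th Hawaii Int. Symp. System Sciences, 1971, 525-527.

[23] D.E. Stewart, A high accuracy method for solving ODEs with discontinuous right-hand side. Numer. Math., 58 (1990), 299-328.

[24] Z. Sun and X. Yang, A generalized Newton method for a class of discrete-time linear complementarity systems. European J. Oper. Res. (2020), doi:10.1016/j.ejor.2020.03.058.

[25] M. Telgarsky, Benefits of depth in neural networks. Proc. COLT 2016, 1517-1539.

[26] R. Williams, Improving exhaustive search implies superpolynomial lower bounds. SIAM J. Comput., 42 (2013), 1218-1244.

[27] D. Yarotsky, Error bounds for approximations with deep ReLU networks. Neural Networks, 94 (2017), 103-114.
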